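# On a Uniform Asymptotic Expansion with Relative Error in the Random Allocation of Particles by Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Two or more sets of particles are allocated equiprobably into cells. Let $T$ be the total number of particles and $L$ the number outside the largest set. We derive a saddle point expansion of any length $r$ for the local probabilities of the number of empty cells, with relative error $O(T^{-2}L^{2-r})$. The constant depends only on $r$. The expansion holds at every possible value except at most two extreme ones, where the probability has a closed form. The order of the remainder is exact for every $r$.

## 1. Introduction.

The number of empty cells is one of the basic statistics of a random allocation. It also appears in coupon collecting and in capture–recapture sampling. We study it when $s\ge2$ sets of particles, of sizes $n=n_1\ge n_2\ge\dots\ge n_s\ge1$, are placed into $N\ge n$ cells by the following rules.

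- The particles of the $l$-th set occupy $n_l$ different cells.
- These cells form a uniformly distributed subset of size $n_l$.
- The $s$ subsets are independent.

Let $\mu_0$ be the number of cells that stay empty, and put $T=n_1+\dots+n_s$, $L=T-n$.

Vatutin and Mikhailov (1982) showed that $\mu_0$ is distributed as a sum of independent Bernoulli variables, and deduced normal and Poisson limit theorems with rates. Mirakhmedov and Mirakhmedov (2009) gave an explicit three-term Edgeworth expansion of $\sqrt{\operatorname{Var}\mu_0}\,P\{\mu_0=k\}$. Their Theorem 4 allows any $s$ and has absolute error $C(\operatorname{Var}\mu_0)^{-3/2}$. Edgeworth expansions for more general urn statistics are given by Mirakhmedov et al. (2014) and, with constants depending on $s$, by Mirakhmedov (2026). Betken and Thäle (2022) treat sets of equal size by Stein's method. All these bounds are absolute, so they do not determine probabilities far in the tails. An Edgeworth expansion also requires a large variance.

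More is known when $n_1=\dots=n_s=1$, where the problem concerns Stirling numbers of the second kind. Expansions in various ranges were found by Moser and Wyman (1958), Timashev (2000) and Hwang et al. (2026); see also Orlov (2023). Approximations uniform in the parameters were studied by Temme (1993), Chelluri et al. (2000) and Canfield et al. (2024). We know of no comparable result for sets of arbitrary sizes.

Our purpose is to replace the Edgeworth expansion by an explicit expansion with relative error at most $C_rT^{-2}L^{2-r}$, with no relation assumed between $N$, $s$ and the sizes. It holds for all $k\ge0$ with $N-T<k<N-n$; the two remaining possible values are elementary. Thus the leading term has relative error $O(T^{-1})$, and one correction gives $O(T^{-2})$. Since $\operatorname{Var}\mu_0\le T/4$, the latter already improves the bound $C(\operatorname{Var}\mu_0)^{-3/2}$. It remains valid in the far tails and when the variance is bounded.

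Three ingredients are borrowed. These are the Nörlund–Rice integral for finite differences (see Flajolet and Sedgewick (1995)), the saddle point method (see Daniels (1954)), and the device of keeping exact factorials in the leading term, as in Temme (1993). The main work is to obtain uniformity near the ends of the range, where the integrand need not be close to a Gaussian function.

Section 2 contains exact formulas and defines the terms of the expansion. In Section 3 we expand the probability of covering a given collection of cells. The main result, Theorem 2, is in Section 4. Section 5 shows that its remainder has the exact order.

Throughout, $(y)_j=y(y-1)\cdots(y-j+1)$, and $[z^j]$ extracts the coefficient of $z^j$. The Bernoulli numbers are $\mathcal B_j$, with $\mathcal B_1=-1/2$. Positive constants $c,C$ and the constants in $O(\cdot)$ may depend on the order of an expansion or derivative, but not on the parameters of the scheme.

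## 2. Exact formulas and the saddle point.

Put
$$m=N-k,\qquad d=m-n,\qquad R=T-m,$$
so that $d+R=L$. The possible values of $\mu_0$ are the $k\ge0$ with $0\le d\le L$. Let $W$ be the probability that the same sets, allocated into $m$ cells, leave no cell empty. Then
$$P\{\mu_0=k\}=\binom Nk\prod_{l=1}^s\frac{(m)_{n_l}}{(N)_{n_l}}\;W. \tag{2.1}$$
In the extreme cases,
$$W=1\quad(d=0),\qquad W=m!\Big/\prod_{l=1}^s(m)_{n_l}\quad(R=0). \tag{2.2}$$
From now on $0<d<L$. Let
$$f(y)=\prod_{l\ge2}(y)_{n_l},\qquad g(y)=\prod_{l\ge2}\Big(1-\frac{n_l}{m-y}\Big).$$
Inclusion–exclusion over the $d$ cells missed by the first set gives
$$W=\sum_{j=0}^d(-1)^j\binom dj\frac{f(m-j)}{f(m)}=\sum_{j=0}^d(-1)^j\binom dj g(0)g(1)\cdots g(j-1). \tag{2.3}$$
By the residue theorem, followed by the substitution $y=n+1/z$,
$$W=\frac{d!}{f(m)}\,\frac1{2\pi\mathrm i}\oint\frac{f(y)\,dy}{(y-n)_{d+1}}
=\frac{d!}{f(m)}\,[z^R]\,\frac{\prod_{l\ge2}\prod_{i=0}^{n_l-1}(1+(n-i)z)}{\prod_{i=1}^d(1-iz)}. \tag{2.4}$$
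The contour encloses $n,n+1,\dots,m$.

The saddle point will be the root $x>m$ of
$$1-\frac mx=\prod_{l=1}^s\Big(1-\frac{n_l}x\Big). \tag{2.5}$$
This is the equation of Darroch (1958) for estimating a population size. The function $y(1-\prod_l(1-n_l/y))$ is less than $m$ at $y=m$ and tends to $T>m$. Its derivative is positive, being the probability that at least two of $s$ independent events with probabilities $n_l/y$ occur. Hence $x$ exists and is unique. The derivative at $x$ equals $m\Delta/x$, where
$$\Delta=1-\frac{x-m}m\sum_{l=1}^s\frac{n_l}{x-n_l},$$
so $\Delta>0$. Define
$$\Phi=\frac1{\sqrt\Delta}\Big(\frac xm\Big)^R\prod_{l=1}^s\Big(\frac{1-n_l/m}{1-n_l/x}\Big)^{m-n_l+1/2},\qquad
\gamma(y)=\frac{y!\,e^y}{y^y\sqrt{2\pi y}}. \tag{2.6}$$
Stirling's series reads $\log\gamma(y)\sim\sum_{j\ge1}\beta_jy^{-j}$, with $\beta_j=\mathcal B_{j+1}/(j(j+1))$.

To define the corrections, put
$$\varphi(y)=\sum_{l\ge2}\int_0^{n_l}\log(y-v)\,dv-\int_n^m\log(y-v)\,dv,$$
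$$\sigma_j(y)=\frac1{(y-m)^j}+\frac{s-1}{y^j}-\sum_{l=1}^s\frac1{(y-n_l)^j},\qquad
\omega_j=\frac1{R^j}-\frac1{L^j}-\frac{s-1}{m^j}+\sum_{l=1}^s\frac1{(m-n_l)^j}.$$
Then $\varphi'(x)=0$, $\varphi^{(j+1)}=(-1)^{j-1}(j-1)!\,\sigma_j$, and $\sigma_1(x)=m\Delta/(x(x-m))$.

Let $Z$ be standard normal and $Y=x+\mathrm iZ\sqrt{t/\sigma_1(x)}$. Define $c_1,c_2,\dots$ by the formal identity
$$1+\sum_{j\ge1}c_jt^j=E\,\frac{x-m}{Y-m}\exp\Big\{\frac{\varphi(Y)-\varphi(x)}t+\frac{Z^2}2+\frac{\varphi'(Y)}2+\sum_{j\ge1}\beta_jt^j\big(\sigma_j(Y)+\omega_j\big)\Big\}. \tag{2.7}$$
Here one expands in powers of $\sqrt t$ and takes expectations termwise; the odd powers vanish. Each $c_j$ is a universal rational function of $x-m$ and of finitely many $\sigma_i(x)$, $\omega_i$. For example, with $\sigma_i=\sigma_i(x)$ and $\kappa=x-m$,
$$c_1=\frac{\sigma_3}{4\sigma_1^2}-\frac{5\sigma_2^2}{24\sigma_1^3}+\frac{\sigma_2}{2\kappa\sigma_1^2}-\frac1{\kappa^2\sigma_1}+\frac1{2\kappa}-\frac{\sigma_1}{24}+\frac{\omega_1}{12}.$$

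## 3. Asymptotic expansion of the covering probability.

We call the data $(m,d,n_2,\dots,n_s)$ of Section 2 a *real configuration*. In a *complex configuration*, $d,n_2,\dots,n_s$ are again positive integers with $d<L=n_2+\dots+n_s$, but $m$ is any complex number with $|m|>L/\delta$. We still put $n=m-d$ and $R=L-d$. The absolute constant $\delta\le1/4$ is chosen below. In this case (2.3) defines $W$, and (2.4) remains true.

For an integer $a\ge1$, let $W_a$ be the value of $W$ at $(am,ad,an_2,\dots,an_s)$. A sequence $X_a$ depending on the configuration is called *regular* if there are $A\ne0$, $B\ne0$, $e_1,e_2,\dots$, independent of $a$, such that for every $r\ge1$
$$X_a=A^aB\Big(1+\sum_{j=1}^{r-1}e_ja^{-j}+O\big((aL)^{-r}\big)\Big), \tag{3.1}$$
uniformly in $a\ge1$ and in the configurations considered.

The sequence determines $A$, $B$ and the $e_j$. Comparing consecutive values of $r$ gives $e_j=O(L^{-j})$, so products of regular sequences are regular. Likewise, $X_a$ is regular if for every $r$ its logarithm equals $\sum_{j=-1}^{r-1}\ell_ja^{-j}+O((aL)^{-r})$. In particular, $\gamma(a\nu)^{\pm1}$ is regular when $\nu\ge cL$.

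**Theorem 1.** *There is an absolute $\delta>0$ such that $W_a\gamma(aR)/\gamma(aL)$ is regular over all real and complex configurations. For real configurations, $AB=\Phi$ and $e_j=c_j$.*

We shall use the Euler–Maclaurin formula: for a positive integer $\nu$ and $r\ge0$,
$$\sum_{i=0}^{a\nu-1}\psi(i/a)=\sum_{j=0}^r\frac{\mathcal B_j}{j!}a^{1-j}\int_0^\nu\psi^{(j)}+O\Big(a^{-r}\int_0^\nu|\psi^{(r+1)}|\Big). \tag{3.2}$$
Two lemmas serve to treat the ends of the range.

**Lemma 1.** *Let $\Lambda,\tau>0$ and $0<\chi\le1$. For $j\ge2$, let $h_j(t)$ be analytic for $|t|<\tau/j$, with $|h_j(t)|\le\chi\Lambda^{1-j}$ there, and put $h_j(t)=0$ for $|t|\ge\tau/j$. For an integer $1\le\nu\le\Lambda/160$, set*
$$M_a=(a\nu)!\,a^{-a\nu}[z^{a\nu}]\exp\Big\{a\Big(z+\sum_{j\ge2}h_j(1/a)z^j\Big)\Big\}.$$
*Then $|M_a|\ge e^{-a\nu}$, and there are $\ell_j$ independent of $a$ such that, for a suitable value of the logarithm and every $r\ge1$,*
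$$\log M_a=\sum_{j=-1}^{r-1}\ell_ja^{-j}+O\big(\chi(1+\Lambda/\tau)^{r+1}(a\Lambda)^{-r}\big).$$

**Proof.** Introduce the polynomials
$$S_i(u)=i!\,t^i[z^i]\exp\Big\{t^{-1}\Big(z+\sum_{j\ge2}u^{j-1}h_j(t)z^j\Big)\Big\}.$$
Then $S_i(0)=1$, and $M_a=S_{a\nu}(1)$ for $t=1/a$. Differentiation in $z$ gives
$$S_{i+1}=S_i+\sum_{p=1}^i(p+1)h_{p+1}(t)(ut)^p(i)_pS_{i-p}.$$
Define a formal power series $H(y)$ in $u$ recursively by
$$H(y)=1+\sum_{p\ge1}(p+1)h_{p+1}(t)u^p\prod_{q=1}^p\frac{y-(q-1)t}{H(y-qt)}. \tag{3.3}$$
Its coefficient of $u^j$ is a polynomial in $y,t,h_2(t),\dots,h_{j+1}(t)$. At $y=it$ the terms with $p>i$ vanish, so $H(it)=S_{i+1}/S_i$ by induction.

Let $v(u)$ be the series with nonnegative coefficients and $v(0)=0$ that solves
$$v=\chi\sum_{p\ge1}(p+1)\Big(\frac u{40(1-v)}\Big)^p.$$
Iteration from $v=0$ shows that $v(2)\le\chi/2$. We claim that $|[u^j]H(y)|\le[u^j]v$ for $j\ge1$ in each of the following cases:

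(a) $|y|+j|t|\le\Lambda/40$;

(b) $t=1/a$ and $y=it$ with $0\le i<a\nu$.

Use induction on $j$ in (3.3). In case (a), the $p$-th term involves coefficients of $H(y-qt)$ of order at most $j-p$, with $q\le p$, and these again satisfy (a). In case (b), only earlier points of the same grid occur. In both cases the numerators have modulus at most $\Lambda/40$, which proves the claim.

Comparing with $-\log(1-v)$, we see that $\xi_j(y,t)=[u^j]\log H(y)$ satisfies
$$|\xi_j(y,t)|\le\chi2^{-j} \tag{3.4}$$
in both cases. Thus the series for $\log H(it)$ converge for $|u|<2$, and
$$M_a=\exp\sum_{i=0}^{a\nu-1}\sum_{j\ge1}\xi_j(it,t),\qquad t=1/a. \tag{3.5}$$
This gives the lower bound for $|M_a|$.

Put $K=1+\Lambda/\tau$ and $\tau_j=\min(\Lambda/40,\tau)/(2j)$, so that $1/\tau_j\le CjK/\Lambda$. For $|y|<\Lambda/80$ and $|t|<\tau_j$, the function $\xi_j$ is analytic and obeys (3.4). Hence $\xi_j=\sum_p\xi_{jp}(y)t^p$ with $|\xi_{jp}|\le\chi2^{-j}\tau_j^{-p}$. At the points (b),
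$$\Big|\xi_j(y,t)-\sum_{p=0}^r\xi_{jp}(y)t^p\Big|\le C\chi2^{-j}(t/\tau_j)^{r+1}.$$
For $t\le\tau_j/2$ this is Taylor's estimate. For $t>\tau_j/2$ it follows by bounding each term separately, using (3.4) in case (b). Summation over $j$ gives
$$\sum_j\xi_j(it,t)=\sum_{p=0}^rt^p\psi_p(it)+O\big(\chi(Kt/\Lambda)^{r+1}\big),$$
where $\psi_p=\sum_j\xi_{jp}$ is analytic and $O(\chi(K/\Lambda)^p)$ for $|y|<\Lambda/80$.

Insert this in (3.5). Apply (3.2) of order $r-p$ to $\psi_p$, bounding its derivatives on $[0,\nu]$ by Cauchy's inequality. Every remainder is $O(\chi K^{r+1}(a\Lambda)^{-r})$. ∎

**Lemma 2.** *Let $g$ be any function analytic for $|y|\le2\rho$, with $|g|\le M$ and $|g-g_*|\le M'$ there for some constant $g_*$. Define $w_j(t)$, which involves only $g(0),\dots,g((j-1)t)$, by*
$$G(z)=\sum_{j\ge0}\frac{(z/t)^j}{j!}\,g(0)g(t)\cdots g((j-1)t)=\exp\Big\{\frac1t\sum_{j\ge1}\frac{w_j(t)}jz^j\Big\}.$$
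*Then $w_1=g(0)$. For $j\ge2$, the function $w_j$ is analytic for $|t|<\rho/(2j)$, and there*
$$|w_j(t)|\le M'(4M/\rho)^{j-1}.$$

**Proof.** The Taylor coefficients of $g$ satisfy $\sum_{i\ge0}|g_i|\rho^i\le2M$ and $\sum_{i\ge1}|g_i|\rho^i\le M'$. Fix $j$ and $0<|t|<\rho/(2j)$, and work modulo $z^{j+1}$. Put $D=tz\,d/dz$ and $w=\sum_iw_iz^i=(DG)/G$.

Comparison of coefficients gives $DG=z\,g(D)G$. Conjugating $D$ by multiplication by $G$ gives the operator $D+w$. Therefore
$$w/z\equiv g(D+w)1\pmod{z^p},\qquad 1\le p\le j. \tag{3.6}$$

Give polynomials modulo $z^p$ the norm $\|\sum b_iz^i\|=\sum|b_i|\zeta^i$, where $\zeta=\rho/(4M)$. Suppose that $\sum_{i<p}|w_i|\zeta^i\le\rho/2$, as is true for $p=1$. Then $\|D+w\|\le p|t|+\rho/2\le\rho$, and (3.6) yields
$$\sum_{i\le p}|w_i|\zeta^i\le2M\zeta=\rho/2.$$
By induction, $\|D+w\|\le\rho$ for $p=j$. Hence
$$|w_j|\zeta^{j-1}\le\|g(D+w)1-g(0)\|\le M'.$$
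This bound also makes the singularity at $t=0$ removable. ∎

**Proof of Theorem 1.** Put $t=1/a$ and $\varepsilon=10^{-6}$. We begin with two auxiliary quantities. Let
$$U_a=\prod_{l\ge2}\prod_{i=0}^{an_l-1}\Big(1-\frac{it}m\Big)^{-1}.$$
Suppose $d\ge\varepsilon L$. Then $|m|\ge\varepsilon L$, and $|m-v|\ge c|m|$ for $v\in[0,n_l]$, $l\ge2$. In the real case this follows from $m-n_l\ge d\ge\varepsilon n_l$. So (3.2) gives
$$\log U_a=\sum_{l\ge2}\Big\{-a\int_0^{n_l}\log\Big(1-\frac vm\Big)dv+\frac12\log\Big(1-\frac{n_l}m\Big)+\sum_{j=1}^{r-1}\frac{\beta_j}{a^j}\Big(\frac1{(m-n_l)^j}-\frac1{m^j}\Big)\Big\}+O\big((aL)^{-r}\big), \tag{3.7}$$
and $U_a$ is regular.

Next, let
$$P_j(t)=t\sum_{i=0}^{ad-1}(d-it)^j+(-1)^{j-1}t\sum_{l\ge2}\sum_{i=0}^{an_l-1}(n-it)^j.$$
These are polynomials in $t$ by (3.2). In particular,
$$P_1(t)=\frac{d^2}2+\sum_{l\ge2}n_l\Big(n-\frac{n_l}2\Big)+\frac{t(L+d)}2. \tag{3.8}$$
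For real configurations $P_1(0)\ge(d^2+Ln)/2\ge dm/2$. For complex ones $|P_1(0)-Lm|\le L^2$.

*Case 1: $\varepsilon L\le d\le(1-\varepsilon)L$.* By the integral in (2.4),
$$W_a=\sqrt{2\pi ad}\,\Big(\frac de\Big)^{ad}m^{-aL}\gamma(ad)\,U_a\,\frac1{2\pi\mathrm i}\oint I_a(y)\,dy,\qquad
I_a(y)=\frac{\prod_{l\ge2}\prod_{i=0}^{an_l-1}(y-it)}{\prod_{i=0}^{ad}(y-n-it)}. \tag{3.9}$$
We shall find a zero $x$ of $\varphi'$ with $|x|\le C|m|$, at distance at least $c|m|$ from the segments $[0,n_l]$, $l\ge2$, and $[n,m]$. On a disc $|y-x|\le c|m|$ we then have $\varphi^{(j)}=O(L|m|^{-j})$ and $\sigma_j=O(L^{-j})$ for $j\ge1$. On this disc (3.2) gives
$$I_a(y)=\frac1{y-m}\exp\Big\{a\varphi(y)+\frac{\varphi'(y)}2+\sum_{j=1}^{r-1}\beta_ja^{-j}\sigma_j(y)+O\big((aL)^{-r}\big)\Big\}. \tag{3.10}$$
We integrate over the circle $y=n+(x-n)e^{\mathrm i\theta}$, $|\theta|\le\pi$. We shall also show that
$$\operatorname{Re}\,(x-n)^2\varphi''(x)\ge cL,\qquad |I_a(y)|\le|I_a(x)|\,e^{-aL(c\theta^2-C\delta)}, \tag{3.11}$$
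where the term $C\delta$ is absent for real configurations.

For a real configuration, take $x$ from (2.5) and put $q=\prod_{l\ge2}(1-n_l/x)$. Then $x-m=q(x-n)$ and $d=(1-q)(x-n)$. Since $L/(x+L)\le1-q\le L/x$,
$$x\le Lm/R\le m/\varepsilon,\qquad x-n\ge dx/L\ge\varepsilon x.$$
Also $n_l/x\le1/(1+\varepsilon)$ for $l\ge2$, so $q\ge e^{-CL/m}\ge c$. Hence $x-m\ge cm$.

Write $\varrho=x-n$. The factors of $I_a$ have the form $\varrho e^{\mathrm i\theta}+b$ with $0\le b\le n$, or $(\varrho e^{\mathrm i\theta}-b)^{-1}$ with $0\le b\le d$. Their squared moduli, divided by the values at $\theta=0$, are respectively
$$1-\frac{2\varrho b(1-\cos\theta)}{(\varrho+b)^2},\qquad 1-\frac{2\varrho b(1-\cos\theta)}{|\varrho e^{\mathrm i\theta}-b|^2}.$$
Both are at most $e^{-cb\theta^2/m}$. The sum of all the $b$ is $aP_1(t)\ge a\varepsilon Lm/2$. This proves the second inequality in (3.11). The first follows from it and (3.10), on letting $a\to\infty$ and then $\theta\to0$.

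For a complex configuration, put $\alpha=d/L$ and $v_0=1/(1-\alpha)\ge1+\varepsilon$. For small $\delta$ and $|v-v_0|\le\varepsilon/2$,
$$\frac mL\varphi'(mv)=\frac1v-\frac\alpha{v-1}+O(\delta).$$
The main term has a simple zero at $v_0$. By Rouché's theorem, $\varphi'$ has a zero $x=m(v_0+O(\delta))$, and
$$(x-n)^2\varphi''(x)=L\big(\alpha(1-\alpha)+O(\delta)\big).$$
For small $\delta$ the circle encloses all the poles. On it, each factor in the numerator of $I_a$ has modulus $|m|(|1+(v_0-1)e^{\mathrm i\theta}|+O(\delta))$. Each factor in the denominator has modulus $|m|(v_0-1+O(\delta))$. This proves (3.11) again.

Now put $S(\theta)=(\varphi(y)-\varphi(x))/L$. The functions
$$S(\theta),\qquad L^j\sigma_j(y),\qquad \frac{y-n}{y-m}\,e^{\varphi'(y)/2}$$
are analytic and uniformly bounded in a fixed complex neighbourhood of $\theta=0$. The last one is bounded away from zero at $\theta=0$. Moreover, $S(0)=S'(0)=0$ and $\operatorname{Re}S''(0)\le-c$. So $\operatorname{Re}S(\theta)\le-c\theta^2$ on an interval $|\theta|\le\theta_0$, with the same $\theta_0$ for all small $\delta$.

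Fix $\delta$ so small that, by (3.11), the arc $|\theta|>\theta_0$ contributes $O(e^{-caL})|e^{a\varphi(x)}|$ to the integral. On the other arc, remove the factor $e^{a\varphi(x)}$, substitute $\theta=\vartheta/\sqrt{aL}$, and expand in powers of $(aL)^{-1/2}$ up to order $2r-1$. The remainder is at most
$$C(aL)^{-r}(1+|\vartheta|)^{6r}e^{-c\vartheta^2},$$
and the odd terms integrate to zero. Thus $\sqrt a\oint I_a(y)\,dy$ is regular. By (3.9), so is $W_a\gamma(aR)/\gamma(aL)$.

*Identification of the coefficients.* For real configurations the preceding argument works with any $\varepsilon\in(0,1/2]$, with constants depending on $\varepsilon$. It therefore applies to every fixed real configuration as $a\to\infty$.

The short arc may be replaced by a vertical segment through $x$, with exponentially small relative error. Substitute $y=x+\mathrm iZ\sqrt{t/\sigma_1(x)}$. Then (3.7), (3.9), (3.10) and Stirling's series give exactly the series (2.7), together with
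$$A=e^{\varphi(x)-\varphi(m)},\qquad B^2=\frac{d\prod_{l\ge2}(1-n_l/m)}{(x-m)^2\sigma_1(x)}=\frac1\Delta\prod_{l=1}^s\frac{1-n_l/m}{1-n_l/x},\qquad B>0.$$
By integration and (2.5), at both $y=m$ and $y=x$ we have
$$\varphi(y)=R\log y-R-\sum_{l=1}^s(m-n_l)\log(1-n_l/y).$$
Hence $AB=\Phi$. Since the coefficients in (3.1) are unique, only regularity remains to be proved in the other cases.

*Case 2: $R\le\varepsilon L$.* Here $d\ge L/2$, $|m|\ge L/2$ and $L\ge1/\varepsilon$. By (3.8), $|P_1(0)|\ge L|m|/4$, and $|P_1(t)|\ge L|m|/8$ for complex $t$ with $|t|\le|m|/8$.

Formula (3.2) terminates for polynomials, and $|\mathcal B_p|/p!\le2^{-p}$. Hence, for $|t|\le|m|/j$,
$$|P_j(t)|\le(L+d)\sum_{p\ge0}2^{-p}(j|t|)^p(2|m|)^{j-p}\le3L(2|m|)^j.$$
Thus Lemma 1 applies to $h_j=P_j/(jP_1^j)$, with $\chi=1$, $\Lambda=L/1000$, $\tau=|m|/8$ and $\nu=R$. It shows that $M_a$ is regular. Since $R<\tau$, no $h_j(1/a)$ with $j\le aR$ is replaced by zero.

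Take the rational function in (2.4) for $W_a$, and replace $z$ by $z/a$. It becomes $\exp\{a\sum_jP_j(1/a)z^j/j\}$. Consequently,
$$W_a\gamma(aR)=\sqrt{\frac dR}\,\Big(\frac de\Big)^{ad}\Big(\frac eR\Big)^{aR}m^{-aL}\,\gamma(ad)\,U_a\,P_1(1/a)^{aR}\,M_a.$$
By (3.8), $P_1(t)=P_1(0)(1+bt)$ with $|b|\le8/L$, so $P_1(1/a)^{aR}$ is regular. All the other factors are regular too.

*Case 3: $d\le\varepsilon L$.* The factor $\gamma(aR)/\gamma(aL)$ is regular, so we need only consider $W_a$. Put $\lambda=L/|m|$ and $b=1-g(0)$. Apply Lemma 2 to the function $g$ of Section 2 with $\rho=|m|/8$, and set
$$h_j=\frac{(-1)^jw_j}{jb^j},\qquad\tau=|m|/16,\qquad\Lambda=L/1000,\qquad\nu=d.$$

Suppose first that $\lambda\le1$. For $|y|\le|m|/4$ we have $|g(y)-1|\le e^{4\lambda/3}-1\le3\lambda$. Also $|b|\ge\lambda/2$: in the real case $b\ge1-e^{-\lambda}$, and in the complex case $|b-L/m|\le e^\lambda-1-\lambda$ with $\lambda\le1/4$. Taking $M=4$ and $M'=3\lambda$ gives
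$$|h_j|\le3(256/L)^{j-1}\le\Lambda^{1-j}.$$
We put $\chi=1$.

If $\lambda>1$, the configuration is real and $b\ge1/2$. For $|y|\le m/4$,
$$\Big|1-\frac{n_l}{m-y}\Big|\le1-\frac{n_l}m+\frac{n_l}m\frac{|y|}{|m-y|}\le1-\frac{2n_l}{3m}.$$
We may therefore take $M=M'=\chi=e^{-2\lambda/3}$. Since $\lambda\chi\le1$, we get $|h_j|\le\chi(64/L)^{j-1}\le\chi\Lambda^{1-j}$.

In both situations $\chi(1+\Lambda/\tau)^{r+1}\le C$, so the sequence $M_a$ of Lemma 1 is regular.

It remains to compare $M_a$ with $W_a$. For $t=1/a$ and $j\le ad$, let $G_j$ be the coefficient of $z^j$ in the series $G$ of Lemma 2. Let $\widetilde G_j$ be its coefficient in
$$\widetilde G(z)=\exp\Big\{a\Big(w_1z+\sum_{2\le i<a\tau}w_i(t)z^i/i\Big)\Big\}.$$
By (2.3) and the definition of $M_a$,
$$W_a=\sum_{j=0}^{ad}(-1)^j(ad)_ja^{-j}G_j,\qquad b^{ad}M_a=\sum_{j=0}^{ad}(-1)^j(ad)_ja^{-j}\widetilde G_j.$$
The terms with $j<a\tau$ agree. If $\lambda\le1/(32\varepsilon)$, then $d<\tau$, and so $W_a=b^{ad}M_a$.

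Let $\lambda>1/(32\varepsilon)$, and put $\zeta=m/(64\chi)$. Lemma 2 gives $|\widetilde G(z)|\le e^{am/32}$ for $|z|=\zeta$. Hence $|\widetilde G_j|\le e^{am/32}\zeta^{-j}$. The same bound holds for $G_j$, because $0\le g\le g(0)\le\chi$ on $[0,d]$ implies $0\le G_j\le(a\chi)^j/j!$. Since $64\chi\le e^{-1-\lambda/2}$,
$$|W_a-b^{ad}M_a|\le2e^{am/32}\sum_{j\ge am/16}(64\chi)^j\le4e^{-aL/32}.$$
On the other hand, $|b^{ad}M_a|\ge e^{-2ad}\ge e^{-2\varepsilon aL}$ by Lemma 1. Thus $W_a=b^{ad}M_a(1+O(e^{-aL/64}))$, which is regular. Theorem 1 is proved. ∎

## 4. Asymptotic expansion in the local limit theorem for $\mu_0$.

Recall that $m=N-k$ and $R=T-m$, and that $\Phi$, $\gamma$, $c_j$ are defined by (2.5)–(2.7).

**Theorem 2.** *For every $r\ge1$ there is a constant $C_r$, depending only on $r$, with the following property. For all $s\ge2$, all $N\ge n_1\ge\dots\ge n_s\ge1$ and all integers $k\ge0$ with $N-T<k<N-n$,*
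$$P\{\mu_0=k\}=\binom Nk\prod_{l=1}^s\frac{(m)_{n_l}}{(N)_{n_l}}\cdot\frac{\gamma(L)}{\gamma(R)}\,\Phi\,\Big(1+\sum_{j=1}^{r-1}c_j+\mathcal E_r\Big), \tag{4.1}$$
*where*
$$|\mathcal E_r|\le\frac{C_r}{T^2L^{r-2}}.$$

Let $p_r(k)$ be the right side of (4.1) without $\mathcal E_r$. For the other $k$, let $p_r(k)$ be the exact probability, which is either zero or given by (2.1) and (2.2).

**Corollary 1.** *For every $r\ge1$, uniformly in the parameters of the scheme,*
$$\sum_k|P\{\mu_0=k\}-p_r(k)|+\sqrt{\operatorname{Var}\mu_0}\,\max_k|P\{\mu_0=k\}-p_r(k)|=O(T^{-2}L^{2-r}).$$
*Moreover, $T^{-2}L^{2-r}\le(4\operatorname{Var}\mu_0)^{-r}$ whenever $\operatorname{Var}\mu_0>0$.*

**Proof of Theorem 2.** Theorem 1 with $a=1$, together with (2.1), gives $\mathcal E_r=O(L^{-r})$. Since $T\le m+L$, this suffices when $m\le L/\delta$.

For larger $m$, fix $d,n_2,\dots,n_s$ and regard
$$X_a=(am)^{ad}\,\frac{(aR)!}{(aL)!}\,W_a$$
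as a function of the complex variable $w=L/m$. It differs from $W_a\gamma(aR)/\gamma(aL)$ by a factor of the form $A_0^aB_0$. By Theorem 1, uniformly for $0<|w|<\delta$,
$$X_a=A^aB\,Y_a,\qquad Y_a=1+\sum_{j=1}^{r-1}e_ja^{-j}+\mathcal E_{r,a},\qquad\mathcal E_{r,a}=O\big((aL)^{-r}\big), \tag{4.2}$$
with new $A$, $B$ and the same $e_j$. At real configurations, $\mathcal E_{r,1}=\mathcal E_r$. We show that $\mathcal E_{r,1}$ is analytic in $w$ and vanishes to the second order at $w=0$.

Let $u_1,\dots,u_L$ be the zeros of $f$, with multiplicities. Their mean is $\bar u=\sum_{l\ge2}n_l^2/(2L)-1/2$. The finite difference in (2.3) equals $Ef^{(d)}(m-V)$, where $V$ is a sum of $d$ independent uniform variables on $[0,1]$. Therefore
$$X_1=E\prod_{j\in J}\Big(1-\frac{V+u_j}m\Big)\Big/\prod_{j=1}^L\Big(1-\frac{u_j}m\Big), \tag{4.3}$$
where $J$ is a uniform $R$-subset of $\{1,\dots,L\}$, independent of $V$. The coefficient of $1/m$ in (4.3) is $d(\bar u-R/2)$.

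Apply this formula to $(am,ad,an_2,\dots,an_s)$. We find that $X_a$ is analytic for $|w|<1$, that $X_a(0)=1$, and that $X_a'(0)$ is an affine function of $a$. Thus (4.2) holds also at $w=0$, with $A=B=1$ and $e_j=0$.

Since $Y_a\to1$ uniformly on $|w|<\delta$, the function $X_a$ has no zeros there for large $a$. The identity $X_{a+1}/X_a=A\,Y_{a+1}/Y_a$ shows that $A$ is locally bounded and is a locally uniform limit of analytic functions. So $A$ is analytic. The same argument applies to $B=\lim X_aA^{-a}$. Hence $Y_a$ is analytic, and $Y_a(0)=1$.

The derivative
$$Y_a'(0)=X_a'(0)-aA'(0)-B'(0)$$
is affine in $a$. It tends to zero as $a\to\infty$, by Cauchy's inequality. It is therefore zero for every $a$.

By induction, each $e_j$ is analytic and vanishes to the second order at $0$, being the uniform limit of $a^j(Y_a-1-\sum_{i<j}e_ia^{-i})$. The same is then true of $\mathcal E_{r,1}$. The Schwarz lemma gives
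$$|\mathcal E_{r,1}(w)|\le CL^{-r}|w/\delta|^2.$$
For a real configuration with $m>L/\delta$ we have $w\le2L/T$, and the theorem follows. ∎

**Proof of Corollary 1.** Theorem 2 gives $1+\mathcal E_1\ge1/2$ for all $T$ above an absolute constant. The positive number $1+\mathcal E_1$ depends only on $m,n_1,\dots,n_s$, so it takes finitely many values for smaller $T$. Thus $1+\mathcal E_1\ge c$ always, and
$$|P\{\mu_0=k\}-p_r(k)|\le CT^{-2}L^{2-r}P\{\mu_0=k\}.$$
This bounds the sum.

By Vatutin and Mikhailov (1982), $\mu_0$ has the law of a sum of independent Bernoulli variables. Hence $|Ee^{\mathrm i\theta\mu_0}|\le\exp\{-2\operatorname{Var}\mu_0\,\sin^2(\theta/2)\}$. Fourier inversion gives $\sqrt{\operatorname{Var}\mu_0}\,P\{\mu_0=k\}\le C$, which bounds the maximum.

Finally, $\mu_0$ takes at most $L+1$ values, so at most $L$ of the Bernoulli variables are nondegenerate. Thus $\operatorname{Var}\mu_0\le L/4$. ∎

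## 5. The exact order of the remainder.

Neither the power of $T$ nor the power of $L$ in Theorem 2 can be improved for the expansion (4.1).

**Theorem 3.** *Let $s=3$, let $L\ge2$ be even, and let $n_2=n_3=d=R=L/2$. For every $r\ge1$ there is a constant $C_r'$ such that, if $T\ge C_r'L$, then*
$$|\mathcal E_r|\ge\frac1{256\,T^2L^{r-2}}.$$

**Proof.** The zeros $u_j$ now have mean $\bar u=(L-2)/4$ and variance $v=(L^2-4)/48$. Two of them drawn without replacement have covariance $-v/(L-1)$, and $\operatorname{Var}V=d/12$. By (4.3), the coefficient of $m^{-2}$ in $\log X_1$ is
$$\binom R2\Big(\frac d{12}-\frac v{L-1}\Big)-\frac R2\Big(\frac d2+\bar u\Big)^2+\frac L2(\bar u^2+v)
=\alpha_3L^3+\alpha_2L^2+\frac{13L}{384}-\frac L{128(L-1)},$$
where $\alpha_2,\alpha_3$ are absolute constants. To obtain the coefficient for $\log X_a$, replace $L$ by $aL$ and divide by $a^2$.

The resulting terms $\alpha_3L^3a+\alpha_2L^2$ belong to $a\log A+\log B$, because the Taylor coefficients of $\log Y_a$ tend to zero. Since $Y_a=1+O(w^2)$, the coefficient of $m^{-2}$ in $Y_a$ is
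$$\frac{13L}{384\,a}-\frac1{128}\sum_{j\ge2}L^{2-j}a^{-j}.$$
By (4.2) and Cauchy's inequality, the successive terms here are the coefficients of $m^{-2}$ in $e_ja^{-j}$. So the coefficient $\kappa_r$ of $m^{-2}$ in $\mathcal E_{r,1}$ is
$$\kappa_1=\frac{13L}{384}-\frac L{128(L-1)},\qquad\kappa_r=-\frac{L^{3-r}}{128(L-1)}\quad(r\ge2).$$
In every case $|\kappa_r|\ge L^{2-r}/128$.

For $|w|\le\delta/2$, Cauchy's inequality also gives
$$\mathcal E_{r,1}=\kappa_rm^{-2}+O(L^{-r}|w|^3).$$
When $T/L$ is large enough, the last term is at most half of the first in modulus. It remains to use $m\le T$. ∎

**Remark 1.** The terms of (4.1) do not involve the zeros of the generating function of $\mu_0$. Computing those zeros is the obstacle to the Bernoulli-sum approach pointed out by Mirakhmedov and Mirakhmedov (2009) and Mirakhmedov (2026). Here only the scalar equation (2.5) has to be solved, whatever the value of $s$.

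**Remark 2.** For $k=0$ and $n<N<T$, Theorem 2 gives the probability that a collector who buys packages of $n_1,\dots,n_s$ distinct coupons completes a collection of $N$ coupons. The relative error bound holds however small this probability is.

**Remark 3.** We have not tried to make the constants in the proofs small. As a numerical illustration, for $m=10$ and sets of sizes $9,1,1$ the exact value is $W=0.19$, while the leading term is $\Phi\,\gamma(L)/\gamma(R)\approx0.18990$.
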